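# Limits on exact updates in the Carnevale–Hines scheme for conductance-based integrate-and-fire models

Claude

*Autonomous unpublished manuscript*

## Abstract

Van Elburg and van Ooyen argued that the event-based Carnevale–Hines scheme extends to conductance-based neurons once the membrane potential can be evaluated after an arbitrary time step. We determine how many arguments the special functions or lookup tables in an exact update must have, allowing any finite composition of arithmetic operations and $C^\infty$ functions. For $n\ge2$ distinct synaptic time constants with rational ratios the answer is $n$, except in one explicit family of models, where it is $n-1$. The answer is also $n$ when the synaptic rates are linearly independent over $\mathbb Q$. This settles all models with two synaptic time constants: functions of one variable suffice exactly when $\tau_m=\tau_{\rm slow}=2\tau_{\rm fast}$ and the slow conductance reverses at rest. We also give a condition on the reversal potentials, with a sharp constant, under which Newton iteration still underestimates the threshold passage time when excitation decays at least as fast as inhibition. The lower bounds concern exact evaluation, not approximation.

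## I. Introduction

An event-based simulation of an integrate-and-fire neuron needs two operations. It must advance the membrane potential to the next event, and it must find a time before which the neuron cannot fire. For current-based synapses, Carnevale and Hines use an exact solution for the first and a Newton step for the second [1]. Van Elburg and van Ooyen proved that this Newton step is safe whenever excitation decays faster than inhibition [2]. They went on to argue that reversal potentials preserve its safety. The remaining obstacle for conductance-based models would then be the absence of an exact or otherwise efficient update.

The closest positive result is due to Brette, who expressed the update through an incomplete gamma function when all synapses share one time constant [3]. For distinct time constants one can modify the dynamics [4], or tabulate the membrane potential against time, initial potential and conductances [5]. Safe spike time estimates for broader classes of models are given in [6, 7]. None of these works decides whether a better choice of special functions would extend Brette's solution.

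The question matters because physiological time constants differ. A standard conductance-based benchmark has $\tau_e=5$, $\tau_i=10$ and $\tau_m=20$ ms [8]. The examples in [2] have excitatory decay, inhibitory rise and inhibitory decay times of 3, 2 and 9 ms. We show that an exact update needs a function of two variables in the first case, and of three variables for conductances with the second set of kinetics. No finite collection of smooth functions with fewer arguments will do. If the benchmark is changed to $\tau_m=10$ ms with inhibition reversing at rest, however, the error function suffices.

Lower bounds of this type go back to Ostrowski's work on Hilbert's thirteenth problem [9]. His method counts independent derivatives, and Section III G is a variant of it. Counting fails for rational ratios of time constants, because the update then satisfies a finite-rank system of linear differential equations. There we use commutators of infinitesimal deformations. We borrow the use of differentials from Rosenlicht [10]. Galois-theoretic obstructions to integration within prescribed classes of functions are studied in [11, 12], whereas our functions are arbitrary apart from their smoothness and number of arguments.

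The analysis has three stages. First we state the result and construct updates that attain it. Second, we prove the lower bound. Third, we examine the Newton step.

## II. Model and exact updates

### A. Conductance-based integrate-and-fire model

As in [2], rest is at $m=0$, threshold is at $m=1$, and rates $k=1/\tau$ replace time constants. Between events,

$$m'=-k_m m+\sum_\sigma g_\sigma(V_\sigma-m),\qquad k_m>0. \tag{1}$$

Each conductance is either a single exponential, $g'=-kg$, or a double exponential, $g'=-kg+j$, $j'=-\tilde kj$ with $\tilde k>k$. The variables $g,j$ are nonnegative. We assume throughout that some reversal potential $V_\sigma$ is nonzero.

Let $0<k_1<\dots<k_n$ be the distinct rise and decay rates. Then

$$\sum_\sigma g_\sigma(t)=\sum_a k_ax_ae^{-k_at},\qquad \sum_\sigma V_\sigma g_\sigma(t)=\sum_a k_ay_ae^{-k_at},$$

where $x_a,y_a$ are linear in the initial synaptic variables. Put

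$$z=e^{-\kappa t},\qquad q_a=k_a/\kappa,\qquad c=k_m/\kappa,\qquad P(z)=\sum_a x_az^{q_a}.$$

If the rates are *commensurate*, meaning that their ratios are rational, we choose $\kappa$ so that the $q_a$ are integers with greatest common divisor 1. Otherwise we take $\kappa=k_1$. Variation of constants gives the update

$$m(t)=z^ce^{P(z)}\Big[m_0e^{-P(1)}+\int_z^1\sum_a q_ay_a\,\zeta^{q_a-c-1}e^{-P(\zeta)}\,d\zeta\Big]. \tag{2}$$

### B. Table dimension

A *formula with $d$-dimensional tables* is a finite sequence of functions on an open set. Each member is one of the following:

- an input variable or a constant;
- a sum or product of earlier members;
- a $C^\infty$ function, called a *table*, of at most $d$ earlier members.

Reciprocals, exponentials and special functions of one variable with fixed parameters are one-dimensional tables. Tables may depend in any way on the fixed model parameters.

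The *table dimension* of the model is the least $d\ge1$ for which such a formula equals (2) on some nonempty open set of times and initial states. Since any open set is allowed, lower bounds also apply to formulas defined piecewise on finitely many regions.

Call the model *exceptional* if

1. $k_a=ak_1$ for $a=1,\dots,n$;
2. $k_m/k_1$ is an integer;
3. every synapse with a rise or decay rate at most $k_m$ has $V_\sigma=0$.

**Theorem II.1.** *Let $n\ge2$, and let $k_1,\dots,k_n$ be either commensurate or linearly independent over $\mathbb Q$. The table dimension is $n-1$ if the model is exceptional, and $n$ otherwise.*

For $n=2$ the hypothesis on the rates always holds.

### C. Updates that attain the bound

In multi-index notation, let

$$J_a(x)=\sum_{\alpha\in\mathbb N^n}\frac{(-x)^\alpha}{\alpha!\,(k_m-k_a-\alpha\cdot k)},$$

omitting the finitely many terms with zero denominator. This function is entire. Termwise integration shows that $e^{(k_m-k_a)t}\exp(-\sum_bx_be^{-k_bt})$ has a primitive

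$$e^{(k_m-k_a)t}J_a(x_1e^{-k_1t},\dots,x_ne^{-k_nt})+tQ_a(x),$$

where the polynomial $Q_a$ comes from the omitted terms. Thus $n$-dimensional tables always suffice.

In an exceptional model $q_a=a$, $c$ is an integer, and $y_a=0$ for $a\le c$. The integrand in (2) is therefore a polynomial times $e^{-P}$. When $x_n\ne0$, an affine substitution brings $P$ to the form $\pm u^n+\sum_{i=1}^{n-2}b_iu^i+b_0$. It then suffices to tabulate finitely many integrals

$$\int_0^u v^j\exp\Big(\mp v^n-\sum_{i=1}^{n-2}b_iv^i\Big)\,dv,$$

each with $n-1$ arguments. For $n=2$ and $x_2>0$, writing $z=e^{-t/\tau_m}$ and $b=x_1/(2\sqrt{x_2})$, we get

$$m(t)=ze^{x_1z+x_2z^2}\Big[m_0e^{-x_1-x_2}+y_2\sqrt{\tfrac{\pi}{x_2}}\,e^{b^2}\big(\operatorname{erf}(\sqrt{x_2}+b)-\operatorname{erf}(\sqrt{x_2}\,z+b)\big)\Big]. \tag{3}$$

## III. Smaller tables cannot give an exact update

### A. Why should $n$ arguments be needed? An informal analysis

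At large conductances the integral in (2) is governed by the values of $P$ at the endpoint, at its critical points and at the origin. Their differences involve $n$ independent quantities. In an exceptional model the origin is an ordinary point of the integrand, and shifting $\zeta$ removes one quantity.

The difficulty is that a formula could distribute these quantities over many small tables. We therefore look for a deformation that respects every table but changes the integral, which no correct formula permits. The deformations that respect one table form an ideal in a Lie algebra, so commutators let us handle the tables one at a time.

### B. Deformations that respect a table

Suppose that a formula with $d$-dimensional tables computes (2), where $1\le d\le n-1$. In its domain choose a point at which every $x_a$ is nonzero, and $y_a\ne0$ whenever some synapse with rate $k_a$ has nonzero reversal potential.

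Fix $m_0$ and all amplitudes of rate $k_n$. For each $a<n$, scale the amplitudes of rate $k_a$ by a common factor. Then $s_a=x_a$ varies freely for $a<n$, while the ratios $\nu_a=y_a/x_a$ stay fixed and are not all zero. By (2) we obtain a formula with $d$-dimensional tables, in the $n$ inputs $(z,s)$, for a function $\Psi$ satisfying

$$\partial_0\Psi=w,\qquad w=\Big(\sum_a\nu_aq_ax_az^{q_a}\Big)E,\qquad E=z^{-c}e^{-P}. \tag{4}$$

Here $\partial_0=z\,\partial/\partial z$, and $\partial_a=\partial/\partial s_a$ for $1\le a<n$.

Replace all functions by their Taylor series at the chosen point. By Kolchin [13], the fraction field of the ring of complex formal series has a differentially closed extension $\mathcal U$ with constant field $\mathbb C$. This means that a finite system of algebraic differential equations and inequations over $\mathcal U$ has a solution in $\mathcal U$ if it has one in a differential extension field. Write

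$$S=\{h\in\mathcal U:\partial_0h=0\},\qquad \mathcal D=\mathcal U[\partial_0,\dots,\partial_{n-1}].$$

A *variation* is a derivation of $\mathcal U$ that vanishes on $\mathbb C(z,s)$ and commutes with all $\partial_i$. Variations preserve $S$ and form a complex Lie algebra $\mathfrak V$.

For a differential subfield $F\supset\mathbb C(z,s)$, the Kähler differentials $\Omega_{\mathcal U/F}$ form a $\mathcal D$-module with $\partial_i(dh)=d(\partial_ih)$ [14]. Its homomorphisms to $\mathcal U$ are exactly the variations that vanish on $F$.

**Lemma III.1.** *Let $B$ be a $\mathcal D$-module. Every homomorphism from a submodule of $B$ to $\mathcal U$ extends to $B$. Every nonzero element of $B$ has a nonzero image under some homomorphism $B\to\mathcal U$.*

*Proof.* By Baer's criterion, the first claim reduces to solving $Qy=\psi(Q)$ for all $Q$ in a left ideal $I$, given a homomorphism $\psi:I\to\mathcal U$. This is a finite system because $\mathcal D$ is Noetherian. Put $B'=(\mathcal D\oplus\mathcal U)/\{(Q,-\psi(Q)):Q\in I\}$, and let $e\ne0$ be the class of $(0,1)$. The derivations extend to $\operatorname{Sym}_{\mathcal U}(B')/(e-1)$, which is a polynomial ring over $\mathcal U$. There the class of $(1,0)$ is a solution, so there is one in $\mathcal U$.

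If $\beta\ne0$ has annihilator $I$, then $Iy=0$, $y\ne0$ is solved by $\beta$ in $\operatorname{Sym}_{\mathcal U}(\mathcal D\beta)$. A solution in $\mathcal U$ defines a homomorphism on $\mathcal D\beta$, which we extend. ∎

For a table in the formula, let $v=(v_1,\dots,v_r)$ be a maximal subset of its arguments whose gradients are independent over $\mathcal U$. Let $C_v$ be the field of all $h\in\mathcal U$ for which

$$\operatorname{grad}h=\sum_i h_i\operatorname{grad}v_i$$

with some $h_i\in\mathcal U$. By the chain rule, $C_v$ contains the output of the table. Equality of mixed derivatives gives $h_i\in C_v$ and $h_{ij}=h_{ji}$. Define

$$\theta_h=dh-\sum_ih_i\,dv_i\qquad(h\in C_v).$$

For $D\in\sum_i\mathcal U\partial_i$, differentiation gives

$$D\theta_h=\sum_i(Dv_i)\,\theta_{h_i}. \tag{5}$$

The $\mathcal U$-span $N_v$ of these forms is thus a submodule. Let $I_v\subset\mathfrak V$ consist of the variations vanishing on $N_v$. These are the variations that respect the table.

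**Lemma III.2.** *$I_v$ is an ideal of $\mathfrak V$.*

*Proof.* For $\xi\in\mathfrak V$ and $h\in C_v$, put $\xi^vh=\xi h-\sum_ih_i\,\xi v_i$. Differentiation shows that $\xi^vh\in C_v$ and $(\xi^vh)_i=\xi^v(h_i)$. Hence

$$\xi\eta h=\xi^v\eta^vh+\sum_ih_i\,\xi\eta v_i+\sum_i\big((\eta^vh_i)\xi v_i+(\xi^vh_i)\eta v_i\big)+\sum_{i,j}h_{ij}\,\xi v_i\,\eta v_j.$$

The last two sums are symmetric in $\xi,\eta$, so $[\xi,\eta]^v=[\xi^v,\eta^v]$. Thus $\xi\mapsto\xi^v$ is a Lie homomorphism, and its kernel is $I_v$. ∎

Call a table *active* if some $\partial_0v_i\ne0$. We will use two facts.

**(F1)** The output of an inactive table lies in $S$. Induction along the formula therefore gives $d\Psi\in\sum_{v\text{ active}}N_v$ in $\Omega_{\mathcal U/S(z)}$. In particular, a variation that vanishes on $S$ and belongs to every active $I_v$ kills $\Psi$.

**(F2)** For an active table, the derivations in $\sum_i\mathcal U\partial_i$ that kill $v$ form a space of dimension at least $n-d$ that does not contain $\partial_0$. They kill all of $C_v$.

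### C. Relations among derivatives come from integration by parts

Let $\Gamma$ be the additive group generated by the $q_a$. Put $\mathcal R=S[z^\gamma:\gamma\in\Gamma]$, and let $L$ be its fraction field. The $z^\gamma$ are independent over $S$, being eigenvectors of $\partial_0$ with distinct eigenvalues. With $\pi=c+\partial_0P\in\mathcal R$,

$$\partial_0(rE)=(\partial_0r-\pi r)E.$$

For a multi-index $\beta$ in the variables $s$, put $\omega_\beta=d(\partial^\beta\Psi)\in\Omega_{\mathcal U/L(E)}$. By (4), $\partial_0\omega_\beta=0$. The next lemma is a form of Liouville's classical argument; see [10].

**Lemma III.3.** *The $\mathcal U$-linear relations $\sum c_\beta\omega_\beta=0$ are spanned by relations with $c_\beta\in S$. Each of the latter satisfies $\sum c_\beta\partial^\beta w\in\partial_0(\mathcal RE)$.*

*Proof.* We first show that

$$r\in L,\quad g\in\mathcal R,\quad \partial_0r+gr\in\mathcal R\quad\Longrightarrow\quad r\in\mathcal R. \tag{6}$$

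The nonzero ideal $\{b\in\mathcal R:br\in\mathcal R\}$ is stable under $\partial_0$. It therefore contains each monomial of each of its elements, and nonzero monomials are units. This proves (6).

Next, $E$ is transcendental over $L$. Otherwise its norm $r\ne0$ would satisfy $\partial_0r=-N\pi r$ with $N\ge1$. By (6), $r\in\mathcal R$, and the highest powers of $z$ on the two sides would disagree.

The space of relations among finitely many $\omega_\beta$ is stable under $\partial_0$, so its reduced echelon basis has entries in $S$. For a relation over $S$, the element $R=\sum c_\beta\partial^\beta\Psi$ has $dR=0$ and is algebraic over $L(E)$. Write $\partial_0R=fE$ with $f\in\mathcal R$.

Extend $\epsilon=E\,\partial/\partial E$ to the algebraic closure of $L(E)$. It commutes with $\partial_0$, so $b=\epsilon R-R$ lies in $S$. Then $r=(R+b)/E$ is killed by $\epsilon$, and hence is algebraic over $L$. It satisfies $\partial_0r-\pi r=f$. Its normalized trace to $L$ satisfies the same equation, and lies in $\mathcal R$ by (6). ∎

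### D. The integrals and their high-conductance limit

In this subsection and the next two, the rates are commensurate. Put $p=q_n$ and $K=\mathbb C(s)$. By a *connection* we mean a finite-dimensional $K$-space with commuting actions of $\partial_1,\dots,\partial_{n-1}$ obeying the Leibniz rule. Consider

$$\mathcal H=K[z^{\pm1}]E\,\big/\,\partial_0\big(K[z^{\pm1}]E\big).$$

We omit the factor $E$, so that $\partial_a$ acts on prefactors as $\nabla_a=\partial_a-z^{q_a}$. The defining relations are

$$(\gamma-c)z^\gamma\equiv\sum_{a=1}^nq_ax_az^{\gamma+q_a}\qquad(\gamma\in\mathbb Z). \tag{7}$$

Let $\gamma_0=c$ if $c\in\mathbb Z$, and $\gamma_0=0$ otherwise. By (7), the powers $z^{\gamma_0},\dots,z^{\gamma_0+p-1}$ span $\mathcal H$. They are independent: if a combination equals $\partial_0r-\pi r$ with $r\ne0$, then $r$ has only powers below $\gamma_0$, and its lowest power survives. Likewise $w\not\equiv0$, since there $r$ would have only powers $\gamma\le0<c$, and its lowest power would survive.

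Let $\mathcal H_+$ be the subconnection spanned by the $z^\gamma$ with $\gamma>c$. If $c\notin\mathbb Z$, then $\mathcal H_+=\mathcal H$. If $c\in\mathbb Z$, then $\mathcal H_+$ is the kernel of

$$f\mapsto\operatorname{Res}_{z=0}\,fE\,dz/z,$$

and $\mathcal H/\mathcal H_+$ is the trivial connection of rank one.

To take the high-conductance limit, substitute

$$s_a=\hbar^{q_a/p-1}u_a,\qquad z=\hbar^{-1/p}\zeta.$$

Then $P=\tilde P(\zeta)/\hbar$, where $\tilde P=x_n\zeta^p+\sum_{a<n}u_a\zeta^{q_a}$. This embeds $K$ in the algebraically closed field $\mathfrak P$ of Puiseux series in $\hbar$ over $\mathbb F=\overline{\mathbb C(u)}$.

Suppose that a connection $V$ has a basis over $\mathfrak P$ in which the operators $\hbar\,\partial/\partial u_a$ have matrices without negative powers of $\hbar$. At $\hbar=0$ these matrices commute. Their joint eigenvalues form a multiset $\operatorname{Sp}V\subset\mathbb F^{n-1}$, the *spectrum*.

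The spectrum does not depend on the basis. This is the Brauer–Nesbitt principle that two stable lattices, here over some $\mathbb F[[\hbar^{1/N}]]$, have reductions with the same composition factors. Stable lattices pass to subquotients and to $\operatorname{End}V$. Consequently spectra add in exact sequences, and $\operatorname{Sp}\operatorname{End}V$ consists of the differences of elements of $\operatorname{Sp}V$. Every spectrum is invariant under $\operatorname{Gal}(\mathbb F/\mathbb C(u))$.

For $\mathcal H$, take the basis $\zeta^{\gamma_0},\dots,\zeta^{\gamma_0+p-1}$. By (7), the limiting operators are multiplication by $-\zeta^{q_a}$ on $\mathbb F[\zeta]/(\zeta\tilde P')$. Hence

$$\operatorname{Sp}\mathcal H=\big\{(-\zeta^{q_a})_{a<n}\ :\ \zeta\tilde P'(\zeta)=0\big\}. \tag{8}$$

Zero occurs $q_1$ times. The other $p-q_1$ roots are simple and conjugate, since $\zeta^{1-q_1}\tilde P'$ is linear in $u_1$ with a constant coefficient, and so is irreducible. They give distinct vectors: the vector determines $\zeta^p$ through the equation, and $\gcd(q_1,\dots,q_n)=1$. The spectrum of $\mathcal H_+$ is the same, with one zero removed if $c\in\mathbb Z$.

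The next lemma is a variant of the irreducibility theorem for hypergeometric systems [15]. We prove it directly because we also need integer $c$.

**Lemma III.4.** *Every nonzero subconnection of $\mathcal H$ contains $\mathcal H_+$.*

*Proof.* Give $s^\alpha z^\gamma$ the weight $\gamma-\alpha\cdot q$. Let $\sigma$ multiply monomials of weight $\mu$ by $\varpi^\mu$, where $\varpi$ is a primitive $p$-th root of unity. This substitution fixes $P$ and permutes the subconnections.

First let $V\ne0$ be stable under $\sigma$. It contains a nonzero class represented by some $f\in\mathbb C[s,z^{\pm1}]$ whose weights are congruent modulo $p$. Solving (7) for $z^{\gamma+p}$ lowers a weight by $p$, so we may assume that $f$ has a single weight $\mu$. For any such $f$, (7) gives

$$\sum_{a<n}q_as_a\nabla_af\equiv(c-\mu)f+px_nz^pf.$$

Thus $z^pf\in V$. It follows that $V$ contains

$$(-\nabla_a)^pf-z^{pq_a}f=-pz^{(p-1)q_a}\partial_af+\text{terms with higher powers of }\partial_a.$$

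This polynomial again has a single weight. If $f$ involves $s_a$, its degree in $s_a$ has dropped by exactly one, and its degrees in the other $s_b$ have not increased. Repeating, we find a power $z^\gamma$ in $V$. Applying the $\nabla_a$ and multiplying by $z^p$ gives all sufficiently high powers. Downward induction with (7) then gives $\mathcal H_+\subset V$.

The sum of all subconnections with zero spectrum is stable under $\sigma$ and cannot contain $\mathcal H_+$, so it is zero. By Galois invariance, every nonzero subconnection therefore has all the nonzero vectors of (8) in its spectrum. These occur only once in $\operatorname{Sp}\mathcal H$, so there is just one minimal nonzero subconnection. It is stable under $\sigma$, and hence equals $\mathcal H_+$. ∎

Let $\operatorname{Sol}V$ be the complex vector space of $K$-linear maps $V\to S$ that commute with the $\partial_a$. Variations act on it by composition. Put $W=\operatorname{Sol}\mathcal H$, and let $W_+=\operatorname{Sol}\mathcal H_+$, which is a quotient of $W$.

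We use two standard facts about the differential Galois group $G\subset GL(W)$ [16, Chapters 1–2 and Appendix D]. Its invariant subspaces are the annihilators of subconnections. Its Lie algebra $\mathfrak g$ consists of the $K$-derivations of the field generated by the solutions that commute with the $\partial_a$. Each such derivation extends to a variation, by sending $z$ to zero and applying Lemma III.1. Thus $\mathfrak g$ is the image of $\mathfrak V$.

In our basis the matrices of $\mathcal H$ are polynomial in $s$, so the solutions are entire. A meromorphic function on $\mathbb C^{n-1}$ that is algebraic over $K$ is rational, and therefore $G$ is connected. Lemma III.4 now shows that $W_+$ is an irreducible $\mathfrak V$-module.

### E. Two restrictions imposed by a formula

Every variation multiplies $E$ by a constant, because $\partial_iE/E\in\mathbb C(z,s)$. In particular, commutators of variations kill $E$.

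**Lemma III.5.** *Let $\xi_1,\dots,\xi_r$ be variations that kill $E$, and suppose that each active $I_v$ contains at least one of them. Then, for every $\ell\in W$, the solution $\xi_r\cdots\xi_1\ell$ vanishes on the subconnection generated by $w$.*

*Proof.* Extend $\ell$ to an $S$-linear map on $\mathcal RE$. It vanishes on $\partial_0(\mathcal RE)$. By Lemma III.3, the assignment $\omega_\beta\mapsto\ell(\partial^\beta w)$ is a well-defined homomorphism of $\mathcal D$-modules. Lemma III.1 extends it to a variation $\eta_0$ with $\eta_0S=0$ and $\eta_0\Psi=\ell(w)$.

Put $\eta_j=[\xi_j,\eta_{j-1}]$. Each $\eta_j$ vanishes on $S$. Since $\partial_0\xi_j\Psi=\xi_jw=0$, we have $\xi_j\Psi\in S$, and so $\eta_j\Psi=\xi_j\eta_{j-1}\Psi$. By Lemma III.2, $\eta_r$ belongs to every active $I_v$. Now (F1) gives

$$0=\eta_r\Psi=(\xi_r\cdots\xi_1\ell)(w).$$

The kernel of a solution is a subconnection, which completes the proof. ∎

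**Lemma III.6.** *Let $V$ be $\mathcal H_+$ or $\operatorname{End}\mathcal H_+$. If some active $I_v$ kills $\operatorname{Sol}V$, then the vectors $b\in\mathbb F^{n-1}$ with $b\cdot\lambda=0$ for all $\lambda\in\operatorname{Sp}V$ form a space of dimension at least $n-d$.*

*Proof.* Let $Y$ be a fundamental solution matrix, so that $\partial_aY=A_aY$ with $A_a$ over $K$. By Lemma III.1 applied to $\Omega_{\mathcal U/\mathbb C(z,s)}/N_v$, the entries of $dY$ lie in $N_v$. In $\Omega_{\mathcal U/\mathbb C}$ they are therefore combinations of the $\theta_h$, $dz$ and $ds_a$. The $\theta_h$ vanish on the derivations $\partial_i$, which determines the coefficients of $dz$ and $ds_a$. Thus there is a finite tuple $f$ in $C_v$ with

$$dY\equiv\sum_aA_aY\,ds_a\pmod{df}. \tag{9}$$

Take a variety with function field $\mathbb C(f,s,Y)$ and a general point on it. At this point $ds$ has rank $n-1$. By (F2), the fibres of $f$ have dimension $e\ge n-d$. By (9), $ds$ is injective on their tangent spaces.

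Choose a tangent subspace $T$ that contains the tangent space of the fibre and on which $ds$ is an isomorphism. In the image of $f$, choose a subvariety that is smooth at the image point and has tangent space $df(T)$. The component of its preimage through our point has tangent space $T$, so its function field $K'$ is finite over $K$. On it $Y$ is invertible, and the fibres of $f$ still have dimension $e$. By (9), we obtain an $e$-dimensional space of derivations $X$ of $K'$ with

$$XY=\sum_a(Xs_a)A_aY.$$

Changing basis by $Y^{-1}$ gives a basis of $V\otimes K'$ killed by all these $X$.

Embed $K'$ in $\mathfrak P$. The $\mathfrak P$-span of these derivations has a basis of the form $X=\sum_ab_a(\hbar)\,\partial/\partial u_a$, without negative powers of $\hbar$ and with $e$ independent vectors $b(0)$. For each such $X$, the operator $\hbar X$ has limiting eigenvalues $b(0)\cdot\lambda$, where $\lambda\in\operatorname{Sp}V$. In the basis killed by $X$ its matrix is zero. Independence of the lattice, applied to this one operator, gives $b(0)\cdot\lambda=0$. ∎

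### F. Commensurate rates leave only the exceptional family

Identify $b\in\mathbb F^{n-1}$ with the polynomial $b(\zeta)=\sum_{a<n}b_a\zeta^{q_a}$. Since $b/\zeta^{q_1}$ has degree less than $p-q_1$,

$$b\text{ vanishes at all nonzero roots of }\tilde P'\quad\Longrightarrow\quad b=0. \tag{10}$$

**The rates.** For each active table, $[I_v,\mathfrak V]W_+$ is a submodule of $W_+$, and so is $0$ or $W_+$. Suppose that it is always $W_+$. Then some product with one factor from each $[I_v,\mathfrak V]\subset I_v$ acts nontrivially on $W_+$. This contradicts Lemma III.5, because the subconnection generated by $w$ contains $\mathcal H_+$.

Hence some active $I_v$ commutes with $\mathfrak V$ on $W_+$. By Schur's lemma it acts by scalars, so it kills $\operatorname{Sol}\operatorname{End}\mathcal H_+$. Lemma III.6 gives a space of polynomials $b$, of dimension at least $n-d\ge1$, each taking a single value on the roots that contribute to $\operatorname{Sp}\mathcal H_+$.

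If $c\notin\mathbb Z$ or $q_1\ge2$, then zero is one of these roots. The value is then zero, contradicting (10). Therefore $c\in\mathbb Z$ and $q_1=1$.

Now $b$ has degree at most $p-1$, vanishes at zero, and is constant on the $p-1$ roots of $\tilde P'$. It is thus a multiple of $\tilde P'-u_1$. The space is one-dimensional, so $d=n-1$. Moreover, each positive exponent $q_a-1$ of $\tilde P'$ must be among the $q_b$, which forces $q_a=a$. We have proved that $d\ge n-1$ in all commensurate models, and that equality requires conditions 1 and 2.

**The reversal potentials.** Suppose that condition 3 fails, so that $\nu_a\ne0$ for some $a\le c$. The residue of $w\,dz/z$ at the origin is

$$-\sum_{\alpha_1+2\alpha_2+\dots+n\alpha_n=c}\Big(\sum_bb\,\nu_b\alpha_b\Big)\frac{(-x)^\alpha}{\alpha!}.$$

This is nonzero: use the term $x_1^c$ if $\nu_1\ne0$, and the term $x_1^{c-a}x_a$ otherwise. Thus $w\notin\mathcal H_+$, and by Lemma III.4 it generates $\mathcal H$.

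Let $W_0\subset W$ be the line spanned by the residue map. The group $G$ fixes it pointwise, and $W/W_0=W_+$. The kernel of $G\to GL(W_+)$ is a subgroup of the vector group $\operatorname{Hom}(W_+,W_0)$. If this kernel were trivial, $G$ would have a faithful irreducible representation and so be reductive. Then $\mathcal H_+$ would have a complementary subconnection, contrary to Lemma III.4. By irreducibility of $W_+$, it follows that $\mathfrak g$ contains all of $\mathfrak u=\operatorname{Hom}(W_+,W_0)$.

By Lemma III.6 and (10), every active $I_v$ acts nontrivially on $W_+$. Since $\mathfrak u$ is irreducible, $[I_v,\mathfrak u]=\mathfrak u$. Hence there is an iterated commutator

$$\xi=[\xi_1,[\xi_2,\dots,[\xi_N,\xi_0]\dots]],$$

with one $\xi_j$ from each active $I_v$ and with $\xi_0$ mapping into $\mathfrak u$, that acts nontrivially on $W$. But $\xi$ kills $E$ and lies in every active $I_v$. This contradicts Lemma III.5 with $r=1$. Condition 3 therefore holds, and the model is exceptional.

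### G. Rationally independent rates allow no exception

Now let the rates be independent over $\mathbb Q$. Then $\mathcal R$ is a Laurent polynomial ring in the independent variables $\zeta_a=z^{q_a}$.

We first show that the $\omega_\beta$ are linearly independent. Otherwise Lemma III.3 gives a nonzero $Q\in S[\partial_1,\dots,\partial_{n-1}]$ with $Qw\in\partial_0(\mathcal RE)$. The same then holds for

$$w+\nu_n\partial_0E=fE,\qquad f=\sum_{a<n}(\nu_a-\nu_n)q_as_a\zeta_a-c\nu_n\ne0.$$

The prefactor of $Q(fE)$ does not involve $\zeta_n$. It is nonzero, because its top-degree part is the principal symbol of $Q$ at $-\zeta$ times the top-degree part of $f$.

For $r\ne0$, however, $\partial_0r-\pi r$ involves at least two different powers of $\zeta_n$. The highest power in $r$ is raised by one. The lowest survives, as one sees from the highest power of $\zeta_1$ in its coefficient. This contradiction proves independence.

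Let $M$ be the $\mathcal U$-span of the $\omega_\beta$. Let $N^{(j)}$ be the sum of the first $j$ active modules $N_v$ in $\Omega_{\mathcal U/L(E)}$, with $N^{(0)}=0$. We prove by induction that $M\cap N^{(j)}=0$.

By (F2), the arguments $v$ of the $j$-th active table are killed by some $D\notin\mathcal U\partial_0$. By (5), $D$ kills the generators of $N_v$. For $\omega\in M\cap N^{(j)}$, the forms $\omega,D\omega,D^2\omega,\dots$ are therefore dependent modulo $N^{(j-1)}$. By the induction hypothesis they are dependent in $M$. But $D$ raises the largest order $|\beta|$ of every nonzero element of $M$ by one. Hence $\omega=0$.

By (F1), the nonzero form $\omega_0=d\Psi$ lies in the last $N^{(j)}$. This contradiction excludes $d\le n-1$. Together with Sections II C and III F, it proves Theorem II.1. ∎

## IV. When is threshold passage time still underestimated?

We now take the synapse types of [2]. Excitatory conductances are single exponentials with $V_\sigma>1$. Inhibitory conductances are single or double exponentials with $V_\sigma<1$. Let $V_*$ be the maximum of zero and the inhibitory reversal potentials.

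**Theorem IV.1.** *Assume that no excitatory decay time exceeds any inhibitory decay time, and that*

$$0<1-m_0\le2(1-V_*).$$

*If, without further input, threshold is first reached at time $T$, then $m'(0)>0$ and $T\ge(1-m_0)/m'(0)$. Over this class of models the constant 2 cannot be increased.*

*Proof.* Count the leak as a constant inhibitory conductance with reversal potential zero. Choose $\rho>0$ between the inhibitory and excitatory decay rates, and set

$$\tau=(1-e^{-\rho t})/\rho\le t,\qquad\tilde g_\sigma=e^{\rho t}g_\sigma.$$

Excitatory $\tilde g_\sigma$ are nonincreasing and inhibitory ones are nondecreasing. The gap $u=1-m$ closes at speed

$$\chi=-\frac{du}{d\tau}=F+Hu,\qquad F=\sum_\sigma\tilde g_\sigma(V_\sigma-1),\quad H=\sum_\sigma\tilde g_\sigma.$$

Because of the leak, $F$ decreases strictly. It is nonnegative at the crossing. Hence $\chi>0$ before the crossing, and in particular $m'(0)>0$.

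Put $\delta=1-V_*$ and $\Delta=F(0)-F\ge0$. Only inhibition can increase $H$, so $H-H(0)\le\Delta/\delta$. It follows that

$$\chi\le m'(0)-\Delta\,(1-u/\delta).$$

As functions of $u\in[0,u_0]$, where $u_0=1-m_0$, both $\Delta$ and $1-u/\delta$ decrease. The latter has nonnegative mean because $u_0\le2\delta$. Chebyshev's integral inequality gives $\int_0^{u_0}\chi\,du\le m'(0)u_0$. By Cauchy–Schwarz,

$$T\ge\int_0^{u_0}\frac{du}{\chi}\ge\frac{u_0}{m'(0)}.$$

For sharpness, let $u_0>2\delta$ and fix a small $\varepsilon>0$. Take one excitatory synapse with $g_e(0)(V_e-1)=1$. Take one inhibitory synapse with reversal potential $V_*$, whose conductance rises from zero to $\varepsilon/\delta$. Let the rise time tend to zero, and let $V_e$, $\tau_m$ and the decay times $\tau_e<\tau_i$ tend to infinity. The Newton estimate tends to $u_0$, while the gap converges locally uniformly to the solution of $-u'=1-\varepsilon+\varepsilon u/\delta$. This solution crosses zero at time

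$$\frac{\delta}{\varepsilon}\log\Big(1+\frac{\varepsilon u_0}{\delta(1-\varepsilon)}\Big)=u_0\Big[1-\Big(\frac{u_0}{2\delta}-1\Big)\varepsilon+O(\varepsilon^2)\Big]<u_0.$$

The crossing is transversal, so the Newton step also overshoots at finite parameter values near the limit. ∎

## V. Discussion

We have examined both parts of the extension proposed in [2]. Under its ordering of decay times, the Newton step remains safe whenever the resting potential and the inhibitory reversal potentials lie at or below the midpoint between the present potential and threshold. It can fail when inhibition reverses closer to threshold.

The exact update is the stronger restriction. With two synaptic time constants, the model solved in (3) and its variants satisfying conditions 1–3 are the only ones that reduce to smooth functions of one variable. For rational time constants in general, the tables $J_a$ have the fewest possible arguments outside the exceptional family. Within it exactly one argument can be saved.

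Three limits on these conclusions should be noted. Some regularity of the tables is necessary, since addition and merely continuous functions of one variable represent every continuous function on a cube [17]. For $n\ge3$ we have not treated rates that are neither commensurate nor rationally independent. Finally, the lower bound does not restrict quadrature or series whose length grows with the required accuracy, so the numerical alternative mentioned in [2] remains available.
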